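\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\scalar}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\dom}{dom}

\title{Quantum Control at the Boundary through the Talbot Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
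We give a short proof of the theorem of Balmaseda and Pérez-Pardo that a free quantum particle on a compact interval is approximately controllable in $\mathcal{L}^2$, in unrestricted time, by means of its quasi-periodic boundary conditions. The proof rests on two explicit identities and Kronecker's approximation theorem, and uses no controllability theorem. The control can be confined to any non-empty open interval, and can be chosen either smooth or piecewise constant with two values.
\end{abstract}

\section{Introduction}

Preparing a prescribed state is one of the basic tasks of a quantum device. It is usually done with external fields. For a confined particle there is a second possibility: the boundary conditions are part of the Hamiltonian, and one may try to steer the particle by varying them alone. This scheme is known as quantum control at the boundary.

Its feasibility is the subject of the main theorem of A. Balmaseda and J.M. Pérez-Pardo \cite[Thm.~5.4 and Cor.~5.5]{BP}. That theorem states that a free particle on an interval is approximately controllable through its quasi-periodic boundary conditions, with piecewise $C^2$ controls and also with smooth ones. Their argument introduces an auxiliary bilinear system and perturbs it so as to apply the criterion of Chambrion et al.\ \cite{CMSB}, which is proved by geometric control of Galerkin approximations. It then returns to the original system through a stability estimate for propagators. Together with D. Lonigro they later treated graph-like manifolds \cite{BLP}, working with sesquilinear forms and again comparing with a bilinear system.

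Here the state is steered directly. We first show that a fixed, generic boundary condition produces translations of the wave function, in which the part that crosses the boundary acquires a phase. Translating forwards with one boundary condition and backwards with another leaves only a phase on a subinterval, and in this way every phase factor $e^{if(x)}$ becomes available. Next we show that periodic free evolution, for a suitable time, replaces the probability density of a \emph{real} wave function by its average with a translate by half a period. Removing the phase and repeating flattens the density. Every state can thus be brought close to the constant one by reversible operations, and the theorem follows. Apart from elementary analysis, we use only Kronecker's theorem and, to define the dynamics for non-constant controls, the classical existence theorem that \cite{BP} also uses.

Several ingredients have precedents. The splitting of a wave into finitely many translated copies is the fractional Talbot effect \cite{BK}; for quasi-periodic boundary conditions see \cite{OSS,BFP}. Farías et al.\ \cite{FMMW} combine it with phase masks to build optical quantum gates, including the two-copy beam splitter used below. Treating phase and modulus separately is the strategy of Beauchard and Pozzoli \cite{BeP} for bilinear equations, where phases are obtained as in Duca and Nersesyan \cite{DN} and the modulus is transported by diffeomorphisms. The closest use of the Talbot effect in control theory that we know is due to Nersesyan \cite{Ner}, who applies a phase and a revival to remove the zeros of a state before using a transport argument. Finally, it is standard to work with the strong closure of the set of propagators, see e.g.\ \cite{Keyl,Lon}, and Keyl \cite{Keyl} uses rational independence to place diagonal unitaries in that closure. What we add is the production of phases from two boundary conditions, and the iterated averaging that takes the place of Galerkin or transport arguments.

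Section~\ref{sec:control} fixes the notion of controllability and Section~\ref{sec:laplacian} describes the system. Its dynamics is defined in Section~\ref{sec:dynamics}. The controllability proof occupies Section~\ref{sec:main}.

\section{Controllability of Quantum Systems}\label{sec:control}

Consider a quantum system with Hilbert space $\HH$ in which each admissible control $A:[0,T]\to\R$ determines a unitary operator $U_A$, its propagator from time $0$ to time $T$.

\begin{definition}\label{def:control}
The system is \textbf{approximately controllable} with a given class of controls if, for all unit vectors $\Psi_0,\Psi_1\in\HH$ and all $\varepsilon>0$, there are $T>0$ and a control $A:[0,T]\to\R$ in that class such that
\[ \norm{U_A\Psi_0-\Psi_1}<\varepsilon. \]
\end{definition}

This definition prescribes the global phase of the target, so it implies approximate controllability in the projective space of pure states.

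We give the unitary group of $\HH$ the strong operator topology. Convergence of unitary operators to a unitary operator can be checked on any set of vectors with dense linear span. Moreover, multiplication is continuous, because
\begin{equation}\label{eq:product}
\norm{(UV-U'V')\Psi}\leq\norm{(U-U')V\Psi}+\norm{(V-V')\Psi}
\end{equation}
for unitary $U,V,U',V'$. In particular, if a set of unitary operators is closed under products, so is its closure in the unitary group.

\section{Quasi-Periodic Laplacian}\label{sec:laplacian}

Let $L=[0,l]$ and $\HH=\mathcal{L}^2(L)$. For $c\in\R$, let $H_c$ be the operator $-\dd^2/\dd x^2$ with domain
\[
\dom H_c=\{\Psi\in\HH^2(L)\mid \Psi(l)=e^{icl}\Psi(0),\ \Psi'(l)=e^{icl}\Psi'(0)\},
\]
where $\HH^2(L)$ is the Sobolev space of order two. The system studied in \cite{BP} is the following.

\begin{definition}
The \textbf{boundary control system} on $L$, with real-valued control $A$, is the equation
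\begin{equation}\label{eq:system}
i\frac{\dd}{\dd t}\Psi(t)=H_{A(t)}\Psi(t).
\end{equation}
\end{definition}

Multiplying $x$ by $2\pi/l$, $t$ by $(2\pi/l)^2$ and $A$ by $l/(2\pi)$ reduces all our statements to the case $l=2\pi$, which we assume in the proofs. We use the measure $\dd x/2\pi$, so that the functions $e_n(x)=e^{inx}$, $n\in\Z$, form an orthonormal basis. Functions on $[0,2\pi)$ are extended periodically.

Let $P=-i\,\dd/\dd x$ with periodic boundary conditions. Then $Pe_n=ne_n$, $H_0=P^2$, and $\tau_s=e^{-isP}$ is the translation $(\tau_s\Psi)(x)=\Psi(x-s)$. Let $M_c$ be multiplication by the function equal to $e^{icx}$ on $[0,2\pi)$. By the product rule, $M_c$ maps $\dom H_0$ onto $\dom H_c$ and
\begin{equation}\label{eq:gauge}
H_c=M_c(P+c)^2M_c^{-1}.
\end{equation}
This is the usual gauge equivalence with a magnetic Laplacian. It shows that $H_c$ is self-adjoint, with orthonormal eigenbasis $\{M_ce_n\}_{n\in\Z}$ and eigenvalues $(n+c)^2$.

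\section{Existence of Dynamics in the Boundary Control System}\label{sec:dynamics}

The constant control $A\equiv c$ on $[0,T]$ has propagator $e^{-iTH_c}$. For other controls we use Kato's theorem \cite{Kato}; see also \cite[Thm.~X.70]{RS}, and \cite{SG} for this form of the hypotheses.

\begin{theorem}[T. Kato]\label{thm:kato}
Let $K(t)$, $0\leq t\leq T$, be self-adjoint operators with a common domain $\DD$, such that $t\mapsto K(t)\Phi$ is $C^1$ for each $\Phi\in\DD$. Then there are unitary operators $V(t)$, with $V(0)=I$, such that for each $\Phi_0\in\DD$ the curve $\Phi(t)=V(t)\Phi_0$ is $C^1$, stays in $\DD$ and satisfies $i\frac{\dd}{\dd t}\Phi(t)=K(t)\Phi(t)$.
\end{theorem}

\begin{proposition}
Let $A\in C^2([0,T])$. For each $\Psi_0\in\dom H_{A(0)}$, Eq.~\eqref{eq:system} has a unique $C^1$ solution with $\Psi(0)=\Psi_0$ and $\Psi(t)\in\dom H_{A(t)}$. Its norm is constant, and $\Psi_0\mapsto\Psi(T)$ extends to a unitary operator $U_A$.
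\end{proposition}

\begin{proof}
Since multiplication by $x$ is bounded, $K(t)=(P+A(t))^2+A'(t)x$ satisfies the hypotheses of Theorem~\ref{thm:kato} with $\DD=\dom H_0$. By Eq.~\eqref{eq:gauge} and $\frac{\dd}{\dd t}M_{A(t)}=iA'(t)xM_{A(t)}$, the curve $\Psi(t)=M_{A(t)}V(t)M_{A(0)}^{-1}\Psi_0$ is a solution. Every solution has constant norm because $H_{A(t)}$ is symmetric, and this gives uniqueness.
\end{proof}

A control is piecewise $C^2$ if it is a concatenation of finitely many $C^2$ controls on compact intervals. Its propagator is the ordered product of theirs, so that $\Psi(t)$ is continuous at the jumps of $A$. One could instead require continuity of the gauge-transformed state, as is done in the proof of \cite[Thm.~5.4]{BP}. The two conventions agree for continuous controls. Hence our result for smooth controls, Corollary~\ref{cor:smooth}, gives that theorem under either convention.

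The next lemma will let us remove jumps. It requires no bound on the controls or on their derivatives.

\begin{lemma}\label{lem:short}
If $A_j\in C^2([0,T_j])$ and $T_j\to0$, then $U_{A_j}\to I$ strongly.
\end{lemma}

\begin{proof}
A function $\varphi\in C_c^\infty(0,2\pi)$ lies in the domain of every $H_c$. Let $\Psi(t)$ be the solution with control $A_j$ and $\Psi(0)=\varphi$. Then
\[
\Big|\frac{\dd}{\dd t}\scalar{\varphi}{\Psi(t)}\Big|=|\scalar{\varphi''}{\Psi(t)}|\leq\norm{\varphi''}\norm{\varphi}.
\]
Therefore $\norm{U_{A_j}\varphi-\varphi}^2=2\operatorname{Re}\scalar{\varphi}{\varphi-\Psi(T_j)}\leq2T_j\norm{\varphi''}\norm{\varphi}\to0$. Such functions $\varphi$ are dense in $\HH$.
\end{proof}

\section{Approximate Controllability of the Boundary Control System}\label{sec:main}

Fix real transcendental numbers $a$ and $b$ such that $b-a$ is irrational. They can be found in any non-empty open interval, since each choice excludes only countably many values. The propagators of piecewise constant controls with values in $\{a,b\}$ are the finite products of operators $e^{-itH_a}$ and $e^{-itH_b}$ with $t>0$. Let $\GG$ be the closure of this set in the unitary group. By Eq.~\eqref{eq:product}, $\GG$ is closed under products.

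We use the following form of Kronecker's theorem.

\begin{theorem}[L. Kronecker, {\cite[Thm.~444]{HW}}]\label{thm:kronecker}
If $\omega_1,\dots,\omega_m\in\R$ are linearly independent over $\Q$, then the points $(t\omega_1,\dots,t\omega_m)$, $t>0$, are dense in $(\R/2\pi\Z)^m$.
\end{theorem}

\begin{lemma}\label{lem:torus}
For $c\in\{a,b\}$ and all $\alpha,\beta,\gamma\in\R$,
\[ M_c\,e^{-i(\alpha P^2+\beta P+\gamma)}M_c^{-1}\in\GG. \]
\end{lemma}

\begin{proof}
The operator $e^{-itH_c}$ multiplies $M_ce_n$ by $e^{-i(tn^2+2ctn+c^2t)}$. The numbers $1,2c,c^2$ are linearly independent over $\Q$, so there are $t_j>0$ with $(t_j,2ct_j,c^2t_j)\to(\alpha,\beta,\gamma)$ modulo $2\pi$. Then $e^{-it_jH_c}$ converges to the stated operator on each basis vector $M_ce_n$, and hence strongly.
\end{proof}

Combining the two boundary conditions gives control of the phase at every point.

\begin{lemma}\label{lem:phases}
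The set $\GG$ contains multiplication by every measurable function of modulus one. It also contains $e^{-itH_0}$ for every $t\in\R$.
\end{lemma}

\begin{proof}
Put $d=b-a$ and let $0<s<2\pi$. By Lemma~\ref{lem:torus}, $\GG$ contains all constant phases and the product
\[ (M_a\tau_sM_a^{-1})(M_b\tau_{-s}M_b^{-1})=M_a\,(\tau_sM_d\,\tau_{-s})\,M_b^{-1}. \]
The middle factor on the right is multiplication by $e^{id(x-s+2\pi)}$ on $[0,s)$ and by $e^{id(x-s)}$ on $[s,2\pi)$. The outer factors contribute $e^{-idx}$. Writing $\chi_{[0,s)}$ for the indicator function of $[0,s)$, we obtain
\begin{equation}\label{eq:arc}
(M_a\tau_sM_a^{-1})(M_b\tau_{-s}M_b^{-1})=e^{-ids}\exp\big(2\pi i d\,\chi_{[0,s)}\big).
\end{equation}
Remove the constant factor and take positive powers. As $d$ is irrational, the positive powers of $e^{2\pi id}$ are dense in the unit circle, so $\exp(i\theta\chi_{[0,s)})\in\GG$ for all $\theta\in\R$. Products of these operators and constant phases give $e^{if}$ for every real step function $f$.

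Any measurable function of modulus one is $e^{if}$ with $f$ real, bounded and measurable. Choose real step functions $f_j\to f$ almost everywhere. By dominated convergence $e^{if_j}\to e^{if}$ strongly, so $e^{if}\in\GG$.

In particular $M_a^{\pm1}\in\GG$, and Lemma~\ref{lem:torus} gives $e^{-itH_0}=M_a^{-1}(M_ae^{-itP^2}M_a^{-1})M_a\in\GG$.
\end{proof}

Let $\Gamma\subset\GG$ be the set of finite products of the operators listed in Lemma~\ref{lem:phases}. That list is closed under inversion, so $\Gamma$ is a group. It brings every state close to the constant function $e_0=1$.

\begin{lemma}\label{lem:flatten}
For every unit vector $\Psi\in\HH$ and every $\varepsilon>0$ there is $W\in\Gamma$ with $\norm{W\Psi-e_0}<\varepsilon$.
\end{lemma}

\begin{proof}
If the orbit $\Gamma\Psi$ contains $\Phi$, it contains $|\Phi|$: multiply by $\overline{\Phi}/|\Phi|$, taken to be $1$ where $\Phi$ vanishes. Define
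\[ \rho=|\Psi|^2,\qquad \rho_N(x)=\frac1N\sum_{j=0}^{N-1}\rho\Big(x-\frac{2\pi j}{N}\Big). \]
We claim that $\sqrt{\rho_N}\in\Gamma\Psi$ for $N=1,2,4,8,\dots$ This holds for $N=1$.

Suppose that $f=\sqrt{\rho_N}\in\Gamma\Psi$. Since $f$ has period $2\pi/N$, its Fourier series involves only the modes $e_{kN}$, $k\in\Z$. As $\tau_{\pi/N}e_{kN}=(-1)^ke_{kN}$, the modes with $k$ even and with $k$ odd add up respectively to the real functions
\[ f_+=\tfrac12(f+\tau_{\pi/N}f),\qquad f_-=\tfrac12(f-\tau_{\pi/N}f). \]
Take $t=\pi/(2N^2)$. Then $e^{-itH_0}$ multiplies $e_{kN}$ by $e^{-i\pi k^2/2}$, which equals $1$ for $k$ even and $-i$ for $k$ odd. Thus $e^{-itH_0}f=f_+-if_-$, and
\begin{equation}\label{eq:average}
\big|e^{-itH_0}f\big|^2=f_+^2+f_-^2=\tfrac12\big(f^2+(\tau_{\pi/N}f)^2\big)=\rho_{2N}.
\end{equation}
Hence $\sqrt{\rho_{2N}}\in\Gamma\Psi$, which proves the claim.

The averaging map $\rho\mapsto\rho_N$ is a contraction of $\mathcal{L}^1$, and it sends every trigonometric polynomial of degree less than $N$ to its mean. Trigonometric polynomials are dense in $\mathcal{L}^1$, so $\rho_N$ converges in $\mathcal{L}^1$ to the mean of $\rho$, which is $1$. Since $(\sqrt r-1)^2\leq|r-1|$ for $r\geq0$,
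\[ \norm{\sqrt{\rho_N}-e_0}^2\leq\norm{\rho_N-1}_{\mathcal{L}^1}\longrightarrow0. \qedhere \]
\end{proof}

\begin{theorem}\label{thm:main}
The boundary control system is approximately controllable with piecewise $C^2$ controls. More precisely, every non-empty open interval $J\subset\R$ contains two numbers such that the piecewise constant controls taking only those two values suffice.
\end{theorem}

\begin{proof}
Choose $a,b\in J$ as at the beginning of this section. Given unit vectors $\Psi_0,\Psi_1$ and $\varepsilon>0$, Lemma~\ref{lem:flatten} provides $W_0,W_1\in\Gamma$ with $\norm{W_j\Psi_j-e_0}<\varepsilon/2$ for $j=0,1$. Then
\[ \norm{W_1^{-1}W_0\Psi_0-\Psi_1}=\norm{W_0\Psi_0-W_1\Psi_1}<\varepsilon. \]
Since $W_1^{-1}W_0\in\Gamma\subset\GG$, the definition of $\GG$ gives a piecewise constant control $A$ with values in $\{a,b\}$ such that $\norm{U_A\Psi_0-\Psi_1}<\varepsilon$.
\end{proof}

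\begin{corollary}\label{cor:smooth}
For every non-empty open interval $J\subset\R$, the boundary control system is approximately controllable with smooth controls $A:[0,T]\to J$. The values $A(0),A(T)\in J$ can be prescribed.
\end{corollary}

\begin{proof}
Given $\Psi_0,\Psi_1$ and $\varepsilon$, take the control of Theorem~\ref{thm:main}, with successive values $c_1,\dots,c_m\in J$ held for times $t_1,\dots,t_m$. Call its propagator $U$, and let $c_0$ and $c_{m+1}$ be the prescribed initial and final values. For $k=0,\dots,m$, insert a smooth monotone transition from $c_k$ to $c_{k+1}$ that has duration $\delta$ and is constant near its endpoints. Let $R_k(\delta)$ be the propagator of that transition. The new control is smooth, takes values in $J$, and has propagator
\[ R_m(\delta)\,e^{-it_mH_{c_m}}R_{m-1}(\delta)\cdots R_1(\delta)\,e^{-it_1H_{c_1}}R_0(\delta). \]
By Lemma~\ref{lem:short} and Eq.~\eqref{eq:product}, this converges strongly to $U$ as $\delta\to0$. The strict inequality $\norm{U\Psi_0-\Psi_1}<\varepsilon$ therefore persists for small $\delta$.
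\end{proof}

\section{Conclusions}

Theorem~\ref{thm:main} and Corollary~\ref{cor:smooth} recover \cite[Thm.~5.4 and Cor.~5.5]{BP} for every interval length and all normalised initial and target states in $\mathcal{L}^2$, global phase included. The mechanism is contained in two identities: Eq.~\eqref{eq:arc} turns a change of boundary condition into a phase inside the interval, and Eq.~\eqref{eq:average} turns control of the phase into control of the density. The argument gives no bound on the control time. It also uses the exact eigenvalues and eigenfunctions of the free particle, so it does not cover the general graph-like manifolds of \cite{BLP}.

\end{document}
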